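\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[british]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\bb}{\mathbb}
\newcommand{\cl}{\mathcal}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}

\begin{document}
\title{ROP self-calibration: the exact threshold\\ for generic complex blind phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quadratic sketches computed by optical processing units are rank-one projections (ROP) along vectors that the user does not know. We determine when a batch of noiseless sketches reveals both these vectors and the signals, although no input is known or chosen. Suppose that $m$ intensities are recorded for each of $N$ signals of $\bb C^n$, with $m,N\geq n\geq 2$. We prove that almost every operator and batch are determined, up to a change of basis, phases and conjugation, if and only if
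\[
(m-2n+1)(N-2n+1)>2(n-1)^2 .
\]
At equality the number of solutions is finite and even, and below it they form a continuum. This also gives the smallest typical phaseless rank of matrices of every size. For real signals of dimension $n\geq3$, sketched optically or by debiased ROP, almost every instance has finitely many solutions (up to a change of basis and signs) exactly when $(m-n)(N-2n+1)\geq n(n-1)$, and one more measurement per signal gives uniqueness. These are identifiability results; no efficient decoder is claimed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Light crossing a scattering medium undergoes a large random linear map, and a camera placed behind the medium records the squared moduli of the result. Optical processing units (OPU) use this effect to compute quadratic random sketches $x\mapsto|Ax|^2$ at very low cost~\cite{saade}. The matrix $A$ is fixed by the material and is not given to the user.

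Delogne, Schellekens and Jacques~\cite{DSJ} asked what can be learnt from such \emph{hidden} sketches. They proved that the sketches of a pattern $u$ and of a sparse signal $x$ suffice to approximate $\langle u,x\rangle^2$, with no access to $A$. Their estimator compares two sketches at a time. In a data stream, however, many signals pass through the same medium, and together their sketches constrain it. One may thus ask how long the operator stays hidden, and when the stream starts to determine the linear projections $Ax$ themselves.

If $A\in\bb C^{m\times n}$ is known and generic, $m=2n$ intensities determine almost every signal up to phase~\cite{BCE}. If the inputs are known, $A$ can be calibrated row by row~\cite{dremeau}, and if they can be mixed with references, the missing phases can be found by distance geometry~\cite{gupta}. With both factors unknown, recovery has been studied for a real model with a sparse Boolean factor~\cite{chen}, and the complexity of restoring the signs of a real low-rank matrix is analysed in~\cite{gillis}. Closest to our question is the \emph{phaseless rank} of Goucha and Gouveia~\cite{GG}, the least rank of a complex matrix with prescribed moduli. They bound its smallest typical value from below by counting parameters, and from above by a construction, leaving a gap of a constant factor for square matrices. We know of no earlier threshold for uniqueness.

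In this work, we solve the generic identifiability problem for complex signals (see Sec.~\ref{sec:model} and Sec.~\ref{sec:main}). Uniqueness holds as soon as the \emph{total} number of recorded intensities exceeds the number of free parameters by one, and it fails otherwise. For real signals, which cover both the usual OPU and the debiased operator of~\cite{DSJ}, we find the exact threshold for finite ambiguity and locate that of uniqueness within one measurement per signal.

Our analysis starts from an idea of rigidity theory~\cite{connelly}: two generic solutions of the same equations share their conormal vectors. Here this turns a second solution into a multiplicative relation between four critical points of a likelihood function on low-rank matrices, of the kind studied in~\cite{HRS,DR}. Fibres of Gauss maps play a similar role for sums of subvarieties of abelian varieties~\cite{kramer}. Our main technical contribution is to exclude these relations. The dimension statement that precedes it combines permutation symmetry with a classical residue argument~\cite{ax}, and is close in spirit to the formula of Draisma, Rau and Yuen for the dimension of an amoeba~\cite{DRY}.

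Sec.~\ref{sec:conseq} draws consequences for signal estimation, noise and phaseless rank. The main proofs are given in App.~\ref{sec:proofs}.

\section{Sketching unknown signals with a hidden operator}
\label{sec:model}

We write $\circ$ and $\oslash$ for the entrywise product and quotient; moduli and squares of matrices are also taken entrywise. The signals $x_1,\dots,x_N$ are the columns of an $n\times N$ matrix $X$. We assume that $m,N\geq n$ and that $n$ is known. If the signals span an $n$-dimensional subspace of a larger space, the model applies to that subspace.

For \emph{complex signals}, we observe
\begin{equation}
\label{eq:complex}
Y=|Z|^2,\qquad Z=AX,\qquad A\in\bb C^{m\times n},\quad X\in\bb C^{n\times N}.
\end{equation}
A \emph{solution} is a matrix $Z'$ of rank at most $n$ with $|Z'|^2=Y$. We identify two solutions if they differ by row phases, column phases and possibly a global conjugation. A matrix of rank $n$ determines its factors up to $(AG^{-1},GX)$ with $G$ invertible. None of these ambiguities can be removed. Matrices of rank $n$ have $2n(m+N-n)$ real parameters, of which $m+N-1$ are phases. The \emph{excess} of observations over the remaining unknowns is thus
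\begin{equation}
\label{eq:excess}
e_{\bb C}:=mN-2n(m+N-n)+(m+N-1)=(m-2n+1)(N-2n+1)-2(n-1)^2 .
\end{equation}

For \emph{real signals} $x_j\in\bb R^n$, we observe $Y_{ij}=q_i(x_j)$ in one of the two models
\begin{equation}
\label{eq:real}
\begin{aligned}
\text{OPU:}\quad& q_i(x)=|a_i^\top x|^2, && a_i\in\bb C^n,\\
\text{DROP:}\quad& q_i(x)=(a_i^\top x)^2-(b_i^\top x)^2, && a_i,b_i\in\bb R^n .
\end{aligned}
\end{equation}
The second is the debiased ROP used in~\cite{DSJ}. In both, $q_i$ is a product of two complex linear forms, which lets us treat them together. A solution is a family $(q_i',x_j')$ of the same type that reproduces $Y$. We identify it with $(q_i,x_j)$ if, for some $G\in GL_n(\bb R)$, we have $x_j'=\pm Gx_j$ for all $j$ and $q_i'(Gx)=q_i(x)$ for all $i$ and $x$. Each form has $2n-1$ parameters, and the excess is
\[
e_{\bb R}:=mN-m(2n-1)-n(N-n)=(m-n)(N-2n+1)-n(n-1).
\]

Below, ``almost every'' refers to the Lebesgue measure on the operator and the signals. In particular,~our statements hold with probability one for a Gaussian operator and any independent data with a joint density.

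\section{Identifiability in the sketched domain}
\label{sec:main}

Our main result describes every case of the complex model.

\begin{thm}[Complex signals]
\label{thm:complex}
Let $m,N\geq n\geq2$. For almost every $(A,X)$ in~\eqref{eq:complex}, the solutions, identified as in Sec.~\ref{sec:model}, behave as follows.
\begin{itemize}
\item[(i)] If $e_{\bb C}<0$, they form a continuum.
\item[(ii)] If $e_{\bb C}=0$, their number is finite and even, hence at least two.
\item[(iii)] If $e_{\bb C}>0$, the only solution is $AX$.
\end{itemize}
\end{thm}

For $m\geq 2n$, the least number of signals that makes the solution unique is therefore
\begin{equation}
\label{eq:Nstar}
N=2n+\Big\lfloor\frac{2(n-1)^2}{m-2n+1}\Big\rfloor ,
\end{equation}
and for $m<2n$ no number suffices. For instance, $3n-1$ unknown signals calibrate a device with $4n-3$ pixels. When $m=N$, the condition reads $m>(2+\sqrt2)(n-1)+1$.

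\begin{thm}[Real signals]
\label{thm:real}
Let $m,N\geq n\geq3$. In both models~\eqref{eq:real}, for almost every operator and signals, the solutions, identified as in Sec.~\ref{sec:model}, form a continuum if $e_{\bb R}<0$ and are finitely many if $e_{\bb R}\geq0$. The solution is unique if $(m-n-1)(N-2n+1)\geq n(n-1)$.
\end{thm}

Unlike Thm.~\ref{thm:complex}, this statement leaves uniqueness undecided for one value of $m$ at each $N\geq2n$. Its assumption $n\geq3$ is needed, which shows that counting parameters can mislead. Indeed, for $n=2$ and $N=4$ the matrix $Y$ has rank at most $3$. It then carries at most $3m+3$ degrees of freedom against $3m+4$ unknowns, although $e_{\bb R}=m-4$ is as large as we wish.

\section{Consequences}
\label{sec:conseq}

We first evaluate the thresholds for $n=100$. The table gives the least number of signals for uniqueness; in these four cases the two bounds of Thm.~\ref{thm:real} coincide.
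\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $m=256$ & $m=512$ & $m=1024$ & $m=4096$\\ \hline
Complex signals & 543 & 262 & 223 & 205\\
Real signals (OPU or DROP) & 263 & 224 & 210 & 202\\ \hline
\end{tabular}
\end{center}

Second, past the threshold a quadratic sketch is as informative as a linear one, up to phases and conjugation. Let $A$ have independent standard complex Gaussian entries, let $e_{\bb C}>0$ and $0<\delta<1$, and let $Z'$ be any solution. For almost every $X$, the matrix $Z'^*Z'/m$ equals $X^*A^*AX/m$, up to one phase per signal and a global conjugation. By Bernstein's inequality, it gives all the \emph{linear} correlations $\langle x_j,x_l\rangle$ within $\delta\|x_j\|\|x_l\|$, with probability at least $1-CN^2e^{-c\delta^2m}$ for absolute constants $C,c>0$.

Third, uniqueness is stable under noise, with a constant that depends on the instance.

\begin{corollary}
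In case (iii) of Thm.~\ref{thm:complex}, for almost every $Z=AX$ there is a constant $C_Z$ such that every $Z'$ of rank at most $n$ lies within Frobenius distance $C_Z\,\||Z'|-|Z|\|_F$ of a matrix identified with $Z$.
\end{corollary}
\begin{proof}
The matrices identified with $Z$ form a compact manifold. By App.~\ref{sec:proof-complex}, its tangent space is exactly the kernel of the differential of $Z\mapsto|Z|$ on rank-$n$ matrices. This gives the bound near that manifold. Uniqueness and compactness extend it to bounded sets, and $\||Z'|-|Z|\|_F\geq\|Z'\|_F-\|Z\|_F$ handles large $Z'$.
\end{proof}

Finally, a phaseless rank is \emph{typical} if it is attained on an open set of nonnegative matrices. The lower bound of~\cite{GG} turns out to be always exact (see App.~\ref{sec:proof-complex}).

\begin{corollary}
\label{cor:rank}
For all $m,N\geq2$, the smallest typical phaseless rank of $m\times N$ matrices is
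$\big\lceil\frac12\big(m+N-\sqrt{(m-1)^2+(N-1)^2}\big)\big\rceil$.
\end{corollary}

\section{Conclusion and perspectives}

We have determined exactly when generic complex signals and a generic hidden operator can be identified from intensities alone, and we have answered the same question for real signals within one measurement. Three problems remain. One is the last undecided value of $m$ in Thm.~\ref{thm:real}. Another is to bound the stability constant $C_Z$ for Gaussian operators. The third is the computational cost of decoding, about which our proofs say nothing.

\appendix
\section{Proofs}
\label{sec:proofs}

Unless stated otherwise, varieties are complex, and transposes and orthogonal complements involve no conjugation. A \emph{general} point is one in a suitable dense Zariski open set. After two preparatory subsections, we prove the central Prop.~\ref{prop:relation} in App.~\ref{sec:relations}, and then the two theorems.

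\subsection{Products of linear spaces}

A subspace $E\subset\bb C^q$ is \emph{uniform} if its nonzero vectors have fewer than $\dim E$ zero entries, i.e., if all maximal minors of a basis are nonzero. General subspaces are uniform, and so are the complements of uniform subspaces. A diagonal matrix preserving a uniform $E\neq0,\bb C^q$ is scalar, since $E$ has a unique line supported on each set of $q-\dim E+1\geq2$ coordinates.

Let $E,F$ be uniform with $\dim E+\dim F\leq q+1$. The product of two nonzero vectors is then nonzero, and we get a morphism
\[
\pi_{E,F}:\bb PE\times\bb PF\to\bb P^{q-1},\qquad (z,w)\mapsto z\circ w .
\]
It pulls $\cl O(1)$ back to the ample bundle $\cl O(1,1)$, so it is finite. We denote its image by $E\star F$. For a uniform $L\subset\bb C^N$, the map $\pi_L:=\pi_{L,L^\perp}$ is a finite cover of the space $\bb P^{N-2}$ of zero-sum vectors. Writing $(z,\xi)$ for a point of $\bb PL\times\bb PL^\perp$, we set
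\[
H_j(L):=\{\xi_j=0\},\qquad S_j(L):=\{z_j=\xi_j=0\}.
\]

\begin{lemma}
\label{lem:birational}
Let $n\geq2$, $N\geq2n$, and let $L,M\subset\bb C^N$ be general subspaces of dimension $n$. The following maps are birational onto their images: (a) $\pi_{L,M}$; (b) the map $\Sym^2\bb PL\to L\star L$ on unordered pairs; (c) the restriction of $\pi_L$ to $S_j(L)$. Moreover, the restriction of $\pi_L$ to $H_j(L)$ is unramified at some point of $S_j(L)$.
\end{lemma}
\begin{proof}
For a finite map, it suffices to find a fibre made of a single point where the map is unramified. Brackets denote maximal minors of a basis of $L$, with a prime for $M$. They are pairwise non-proportional irreducible polynomials.

For (a), let $z,w$ vanish on disjoint sets $I,J$ of size $n-1$, and fix two other indices $a,b$. The entries of $z\circ w$ in $I\cup J$ are local coordinates at this point, so the map is unramified there. The points of the fibre come from splittings of $I\cup J$ into two halves. The ratio of the entries $a$ and $b$ is $[Ia][Ja]'/([Ib][Jb]')$, and it differs from one splitting to another. Part (b) is identical, with unordered splittings.

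For (c), say $j=N$, and split $\{4,\dots,N-1\}$ into sets $I,J$ of sizes $n-2$ and $N-n-2$. Let $z$ vanish on $I\cup\{N\}$ and $\xi$ on $J\cup\{N\}$. Then $\omega=z\circ\xi$ is supported on $\{1,2,3\}$, and
\[
\omega_1/\omega_2=\pm[I1N][I23]/([I2N][I13]).
\]
This again separates the splittings. Within $H_j(L)$ and near our point, the entries of $\omega$ in $I\cup J$ cut out transversally the line $\{z_I=0\}\times\{\xi\}$, and $\pi_L$ embeds this line linearly. So $\pi_L$ is unramified there on $H_j(L)$, and hence on $S_j(L)$.
\end{proof}

\begin{lemma}
\label{lem:torelli}
Take $L,M$ as in Lemma~\ref{lem:birational}, and let $L',M'$ be any uniform subspaces of dimension $n$.
\begin{itemize}
\item[(a)] If $L\star M\subset L'\star M'$, then $L'=\gamma\circ L$ and $M'=M\oslash\gamma$ for some $\gamma\in(\bb C^*)^N$, up to exchanging $L'$ and $M'$.
\item[(b)] If $n\geq3$ and $L\star L\subset L'\star L'$, then $L'=\gamma\circ L$ with $\gamma\in\{\pm1\}^N$.
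\item[(c)] If $N>2n$ and $\pi_L(S_j(L))\subset\pi_{L'}(S_j(L'))$, then $L'=\gamma\circ L$ with $\gamma\in(\bb C^*)^N$.
\end{itemize}
\end{lemma}
\begin{proof}
Each inclusion is an equality, by dimension. The degree of the map times the degree of its image depends only on $n$ and $N$. Hence the primed map is birational too. Both maps are normalisations of the same variety, so they differ by an isomorphism $g$ of their sources.

In (a), up to exchanging factors, $g$ is a pair of linear maps. After scaling, $(g_1z)_i(g_2w)_i=z_iw_i$ for all $z,w,i$, so $g_1$ multiplies by some $\gamma$ and $g_2$ divides by it.

In (b), $g$ preserves the singular loci, which are the diagonals because $n\geq3$. Every $z\in L$ thus satisfies $z\circ z=z'\circ z'$ for some $z'\in L'$. So $L$ lies in a finite union of sign changes of $L'$, and equals one of them.

In (c), we argue as in (a) in $\bb C^{N-1}$; the two factors have different dimensions and cannot be exchanged. After rescaling $L'$, the spaces $L$ and $L'$ have the same section by $\{z_j=0\}$, and $L^\perp$ and $L'^\perp$ have the same section by $\{\xi_j=0\}$. The latter means that deleting coordinate $j$ maps $L$ and $L'$ isomorphically onto the same space. On that space, their $j$-th coordinates are linear forms with the same kernel, hence proportional.
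\end{proof}

\subsection{Critical points and dimension}
\label{sec:critical}

Let $\bb T$ be the group of $m\times N$ matrices with nonzero entries, modulo row and column scalings. It is a torus of dimension $p=(m-1)(N-1)$. A representative is \emph{normalised} if its first row and column consist of ones. Let $V\subset\bb T$ be the closed irreducible set of matrices of rank at most $n$. Its dimension is $d=n(m+N-n)-(m+N-1)$, so that $e_{\bb C}=p-2d$. Since $|Z|^2=Z\circ\bar Z$, we study
\[
\mu:V\times V\to\bb T,\qquad (Z,W)\mapsto Z\circ W .
\]

The invariant one-forms on $\bb T$ are $\alpha_\Omega=\sum_{ij}\Omega_{ij}\,dZ_{ij}/Z_{ij}$, where $\Omega$ has zero row and column sums. The $p$ entries $\Omega_{ij}$ with $i,j\geq2$ are free, and we call $\Omega$ \emph{generic} if they are algebraically independent over $\bb Q$. A point $Z\in\bb T$ of rank $r$ is \emph{critical} for $\Omega$ if $\alpha_\Omega$ vanishes on the tangent space at $Z$ to the matrices of rank $r$. With $\Xi=\Omega\oslash Z$, this means that $(Z,\Xi)$ belongs to
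\[
\cl C_r:=\{(Z,\Xi):\ \rank Z=r,\ Z^\top\Xi=0,\ \Xi Z^\top=0\}.
\]
This conormal bundle is smooth and irreducible, of dimension $mN$. Its part with nonzero entries $Z_{ij}$ has dimension $p$ modulo the scalings $(D_1ZD_2,D_1^{-1}\Xi D_2^{-1})$, which preserve $\Omega=Z\circ\Xi$. For a generic $\Omega$, we deduce three facts about the critical points of rank $r$.
\begin{itemize}
\item[(F1)] They are finitely many and, by generic smoothness, nondegenerate.
\item[(F2)] They are Galois conjugate over $\bb Q(\Omega)$.
\item[(F3)] They avoid every proper closed, scaling-invariant subset of $\cl C_r$ defined over $\bb Q$. In particular, $\rank\Xi=\min(m,N)-r$, and the row spaces of $Z$ and $\Xi$ are uniform.
\end{itemize}

\begin{lemma}
\label{lem:residue}
If the free entries of $\Omega$ are linearly independent over $\bb Q$, then $\alpha_\Omega$ does not vanish identically on any subvariety of $\bb T$ of positive dimension.
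\end{lemma}
\begin{proof}
Such a subvariety contains a curve through a smooth point. Some normalised coordinate $Z_{ij}$ has a zero on the smooth completion of this curve. The residue of $\alpha_\Omega$ there is $\sum_{i,j\geq2}\Omega_{ij}\ord Z_{ij}\neq0$.
\end{proof}

\begin{lemma}
\label{lem:dominant}
Let $\cl Y\subsetneq\bb T$ be closed, irreducible, and invariant under row and column permutations. Given a dense open set of smooth points of $\cl Y$, a general $\alpha_\Omega$ is conormal to $\cl Y$ at one of them.
\end{lemma}
\begin{proof}
The conormal bundle $\Lambda=\{(Y,\Omega)\}$ of the smooth locus is irreducible of dimension $p$. Consider the rational linear forms in $\Omega$ that vanish on $\Lambda$. They form a subspace invariant under $\mathfrak S_m\times\mathfrak S_N$, and this subspace is proper since $\cl Y\neq\bb T$. The ambient representation is the tensor product of the two standard representations, which is irreducible. So the subspace is zero.

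Outside countably many hypersurfaces of $\Lambda$, the free entries of $\Omega$ are thus linearly independent over $\bb Q$. As $\alpha_\Omega$ vanishes on $\{Y:(Y,\Omega)\in\Lambda\}$, this set is then finite by Lemma~\ref{lem:residue}. Hence $(Y,\Omega)\mapsto\Omega$ is generically finite, and it is dominant by dimension.
\end{proof}

\begin{proposition}
\label{prop:dimension}
For $m,N\geq2$ and $1\leq n\leq\min(m,N)$, the closure $\cl Y$ of the image of $\mu$ has dimension $\min(p,2d)$.
\end{proposition}
\begin{proof}
Suppose $\cl Y\neq\bb T$. By Lemma~\ref{lem:dominant}, a generic $\alpha_\Omega$ is conormal to $\cl Y$ at a general point $Y$. If $Z\circ W=Y$, then $V\circ W$ and $Z\circ V$ lie in $\cl Y$ and contain $Y$. So both $Z$ and $W$ are critical for $\Omega$. By (F1) the fibre $\mu^{-1}(Y)$ is finite, and $\dim\cl Y=2d$.
\end{proof}

\subsection{Multiplicative relations between critical points}
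\label{sec:relations}

\begin{proposition}
\label{prop:relation}
Let $m\geq N>2n$ and $n\geq 2$. If $Z_1,\dots,Z_4\in\bb T$ are critical points of rank $n$ for a generic $\Omega$, and $Z_1\circ Z_2=Z_3\circ Z_4$, then $Z_1\in\{Z_3,Z_4\}$.
\end{proposition}

The idea is to let the last row of $\Omega$ tend to zero along a variable direction $\omega$. The other rows of each $Z_a$ then converge to a limit that does not depend on $\omega$, and the last row yields an identity between algebraic functions of $\omega$. The next lemma solves this identity. The one after it shows that a critical point is determined by its row space.

Let $\omega=(1,\omega_2,\dots,\omega_N)$ be the generic point of the space $\bb P^{N-2}$ of zero-sum vectors, and let $k$ be an algebraic closure of $\bb C(\omega)$. We consider two kinds of vectors $\zeta\in(k^*)^N$, up to scale.
\begin{itemize}
\item $\zeta$ is of \emph{linear type} on a uniform $n$-dimensional $L\subset\bb C^N$ if $\zeta\in L\otimes k$ and $\omega\oslash\zeta\in L^\perp\otimes k$.
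\item $\zeta$ is of \emph{monomial type} if $\zeta_j=\gamma_j\omega_j^{\nu_j}$, where $\gamma\in(\bb C^*)^N$ and $\nu\in\{0,1\}^N$ has at least two zero entries.
\end{itemize}

\begin{lemma}
\label{lem:onerow}
Let $N>2n$ and $n\geq2$. Suppose that $\zeta^1\circ\zeta^2\propto\zeta^3\circ\zeta^4$, where each $\zeta^a$ is of one of these types, and $\zeta^1$ is of linear type on a general $L$. Then, for some $a\in\{3,4\}$ and $\gamma\in(\bb C^*)^N$, the vector $\zeta^a$ is of linear type, its subspace is $\gamma\circ L$, and $\zeta^a\propto\gamma\circ\zeta^1$.
\end{lemma}
\begin{proof}
Let $\cl G$ be the normalisation of $\bb P^{N-2}$ in a finite extension of $\bb C(\omega)$ over which the four vectors are defined. Each $\zeta^a$ of linear type, on $L_a$ say, gives a finite surjection $\varphi_a=(z^a,\xi^a):\cl G\to\bb PL_a\times\bb PL_a^\perp$ over $\bb P^{N-2}$. These surjections all have the same degree. For an index $j\neq1$, the functions $f_a=\zeta^a_j/\zeta^a_1$ are regular where $\omega_1\neq0$, and
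\begin{equation}
\label{eq:f}
f_1f_2=f_3f_4 .
\end{equation}

Let us first find $j$ and a prime divisor $D\subset\cl G$ on which $\xi^1_j\equiv0$ and $f_2\not\equiv0$. If $\zeta^2$ is monomial, any $j\neq1$ with $\nu_j=0$ will do. Otherwise fix $j\neq1$, and suppose that $z^2_j$ vanishes on every component of $\{\xi^1_j=0\}$. By finiteness, $z^a_j$ and $\xi^a_j$ never vanish on a common divisor. On each of these components, $\xi^1_j$ and $z^2_j$ therefore vanish to the same order as $\omega_j$, so ${\rm div}\,\xi^1_j\leq{\rm div}\,z^2_j$. Intersecting with $N-3$ hyperplanes of $\bb P^{N-2}$ gives $\binom{N-3}{n-1}\leq\binom{N-3}{n-2}$. This contradicts $N>2n$.

We have $\varphi_1(D)=H_j(L)$, so $f_1\not\equiv0$ on $D$. By~\eqref{eq:f}, no $f_a$ vanishes identically on $D$. Choose a closed irreducible $D'\subset D$ with $\varphi_1(D')=S_j(L)$; it is not contained in $\{\omega_1=0\}$. Since $f_1\equiv0$ on $D'$, we may assume that $f_3\equiv0$ on $D'$. If $\zeta^3$ were monomial, $f_3$ would be a nonzero constant or would vanish on $D$. So $\zeta^3$ is of linear type. As $\omega_j\equiv0$ and $f_3\not\equiv0$ on $D$, we get
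\[
\varphi_3(D)\subset H_j(L_3),\qquad\varphi_3(D')\subset S_j(L_3).
\]
By Lemma~\ref{lem:torelli}(c), $L_3=\gamma\circ L$. We divide $\zeta^3$ by $\gamma$, so that $L_3=L$.

It remains to see that $\varphi_3=\varphi_1$. The two maps agree on $D'$ by Lemma~\ref{lem:birational}(c). They then agree on $D$, because the restriction of $\pi_L$ to $H_j(L)$ is unramified at a point of $S_j(L)$. Finally, $\pi_L$ is unramified at a general point of $H_j(L)$, as $\omega_j$ is a local equation of $H_j(L)$ there. So they agree on $\cl G$.
\end{proof}

\begin{lemma}
\label{lem:rowspace}
Let $N>2n$, and consider matrices with $m'\geq n+2$ rows. Let $(Z,\Xi)\in\cl C_n$ be general, with rows $z_i,\xi_i$, and let $L$ be the row space of $Z$. If $\tilde z_i\in L$ and $\tilde\xi_i\in L^\perp$ satisfy $\tilde z_i\circ\tilde\xi_i=z_i\circ\xi_i$ and $\sum_i\tilde z_i\tilde\xi_i^\top=0$, then $\tilde z_i\propto z_i$ for all $i$.
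\end{lemma}
\begin{proof}
Fix a uniform $L$, and let $\Sigma=\{z\xi^\top:z\in L,\ \xi\in L^\perp\}$. The map $\diag:\Sigma\to\bb C^N$ is finite, since it vanishes on this closed cone only at $0$. The tuples $\phi=(z_i\xi_i^\top)_i$ coming from $\cl C_n$ with row space $L$ form an irreducible family. Call $\tilde\phi\in\Sigma^{m'}$ a \emph{companion} of $\phi$ if $\sum_i\tilde\phi_i=0$ and $\diag\tilde\phi_i=\diag\phi_i$ for all $i$.

Suppose that the general $\phi$ has a companion with $\tilde\phi_1\neq\phi_1$. By properness, so does every $\phi$ of the family for which $\diag$ is locally injective at $\phi_1$. Fix general $z\in L$ and $\xi\in L^\perp$. For any $\xi'\in L^\perp$, the tuple
\[
\phi=\big(z\xi^\top,\ z\xi'^\top,\ -z(\xi+\xi')^\top,\ 0,\dots,0\big)
\]
is in the family, since the last $m'-3$ rows of $Z$ can complete $z$ to a spanning set of $L$. Its companion has $\tilde\phi_1=\tilde z\tilde\xi^\top\neq z\xi^\top$ in a finite set that does not depend on $\xi'$, and $\tilde\phi_1+\tilde\phi_2=-\tilde\phi_3$ has rank at most one. So $\tilde\phi_2$ shares its left or its right factor with $\tilde\phi_1$, and $z\circ\xi'$ lies in $\tilde z\circ L^\perp$ or in $\tilde\xi\circ L$.

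As $\xi'$ is arbitrary, $z\circ L^\perp$ is contained in one of these finitely many subspaces. Since $N-n>n$, it equals some $\tilde z\circ L^\perp$. By uniformity $\tilde z\propto z$, and then $\tilde\phi_1=\phi_1$, a contradiction. The other rows are handled by symmetry.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:relation}]
The statement is algebraic, so we may choose the generic $\Omega$ in any algebraically closed field of characteristic zero. By (F2), we may also choose $Z_1$.

We work in the field of Puiseux series in $t$ over $k$. A \emph{unit} is a series of order zero, and \emph{reduction} means setting $t=0$. Let $\Omega'$ be a generic complex matrix of size $(m-1)\times N$ with zero row and column sums. Let $\Omega$ have rows
\[
\Omega'_1-t\omega,\quad\Omega'_2,\ \dots,\ \Omega'_{m-1},\quad t\omega .
\]
This matrix is generic.

\medskip
\noindent\emph{Step 1: the first $m-1$ rows have a constant limit.}
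Let $Z$ be any normalised critical point of rank $n$, and $\Xi=\Omega\oslash Z$. Write $Z',\Xi'$ for their first $m-1$ rows, and $z,\xi$ for their last rows. For every derivation $\partial$ of our field, factoring $Z$ shows that $\partial Z$ is tangent to the matrices of rank $n$. Hence
\begin{equation}
\label{eq:derivation}
\textstyle\sum_{ij}\Omega_{ij}\,\partial Z_{ij}/Z_{ij}=0 .
\end{equation}
Taking $\partial=t\,d/dt$ and reducing gives $\sum_{i<m,\,j}\Omega'_{ij}\ord Z_{ij}=0$. The orders are rational, so they all vanish. Thus $Z'$ and $\Xi'$ have unit entries, and their reductions satisfy $Z^0\circ\Xi^0=\Omega'$.

Next, apply~\eqref{eq:derivation} to the $\bb C$-derivations of $k$, acting on coefficients, and reduce. This shows that $\alpha_{\Omega'}$ vanishes on the complex variety whose generic point is $Z^0$. By Lemma~\ref{lem:residue}, $Z^0$ and $\Xi^0$ are complex matrices.

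\medskip
\noindent\emph{Step 2: the vector $\zeta$ of leading coefficients of $z$ is of linear or monomial type.}
We have $z\circ\xi=t\omega$ and $z\xi^\top=-Z'^\top\Xi'$. The second matrix reduces to $G:=-Z^{0\top}\Xi^0$.

Suppose first that $G=0$. Then $Z^0$ is critical for $\Omega'$, of some rank $r$. The row space of $Z$ reduces to an $n$-dimensional space $L$ that contains the row space of $Z^0$ and lies in $\ker\Xi^0$. By (F3) and $m-1\geq N-1$, this kernel has dimension at most $r+1$. So $L$ is one of these two spaces; it is defined over $\bb C$ and uniform. Rescale $z$ and $\xi$ to have finite nonzero reductions. These lie in $L\otimes k$ and $L^\perp\otimes k$, so their product is nonzero, and it is proportional to $\omega$. Hence $z$ (which was normalised by $z_1=1$) has unit entries, and $\zeta$ is of linear type on $L$.

Suppose now that $G\neq0$. Scaling $z$ and $\xi$ inversely, we may assume that they reduce to nonzero complex vectors $z^0,\xi^0$. Their supports $J,J'$ are disjoint. Let $\cl H$ be the subset of $\bigcup_r\cl C_r$ where the last rows have supports $J,J'$ and the other rows have no zero entry. It contains the reduction of $(Z,\Xi)$, and we bound its dimension in two ways.

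The entrywise product of the first $m-1$ rows maps $\cl H$ to matrices with zero row and column sums. This map is defined over $\bb Q$ and attains $\Omega'$, so it is dominant. Its fibres contain scaling orbits, whence
\[
\dim\cl H\geq(m-2)(N-1)+(m+N-1)=mN-N+1 .
\]
On the other hand, $GL_N$ acts on $\bigcup_r\cl C_r$ by $(Zg,\Xi g^{-\top})$. It is transitive on the pairs of nonzero orthogonal last rows, which form a variety of dimension $2N-1$. Therefore
\[
\dim\cl H\leq mN-(2N-1)+|J|+|J'| .
\]
It follows that $J\cup J'=\{1,\dots,N\}$. So $\zeta_j=z^0_j$ on $J$ and $\zeta_j=\omega_j/\xi^0_j$ elsewhere. Also $|J|\geq2$, because $\Xi^0z^0=0$ and $\Xi^0$ has no zero entry. Thus $\zeta$ is of monomial type.

\medskip
\noindent\emph{Step 3: the choice of $Z_1$.}
By Lemma~\ref{lem:dominant}, $\Omega'$ has a critical point $Z_1^0$ of rank $n$. By (F3), its row space $L$ is general and Lemma~\ref{lem:rowspace} applies to it. Since $\pi_L$ is onto, there is a vector $\zeta^1$ of linear type on $L$.

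Near $(Z_1^0,\zeta^1)$, take \'etale coordinates $(v,u)$ on $V$, where $v$ describes the first $m-1$ rows and $u$ the position of the last row in their span. We have $\alpha_\Omega=\alpha+t\beta$, with $\alpha=\alpha_{\Omega'}$ and $\beta=\sum_j\omega_j\,dZ_{mj}/Z_{mj}$. The critical equations read
\[
\alpha_v(v)+t\beta_v(v,u)=0,\qquad\beta_u(v,u)=0 .
\]
At $t=0$ their Jacobian is block triangular. Its diagonal blocks are invertible, by (F1) and because $\pi_L$ is unramified over the generic point $\omega$. By Hensel's lemma, \emph{exactly one} critical point with unit entries reduces to $(Z_1^0,\zeta^1)$. We take it as $Z_1$.

\medskip
\noindent\emph{Step 4: conclusion.}
The last row of $Z_1\circ Z_2=Z_3\circ Z_4$ gives $\zeta^1\circ\zeta^2\propto\zeta^3\circ\zeta^4$. By Step 2 and Lemma~\ref{lem:onerow}, one of $Z_3,Z_4$, say $Z_3$, falls in the case $G=0$ and, after a column scaling, has limiting row space $L$ and $\zeta^3\propto\zeta^1$. The rows of $Z_3^0$ and $\Xi_3^0$ then satisfy the assumptions of Lemma~\ref{lem:rowspace}. So the rows of $Z_3^0$ are proportional to those of $Z_1^0$. Hence $Z_3$ and $Z_1$ have the same reduction in $\bb T$, and $Z_3=Z_1$ by Step 3.
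\end{proof}

\subsection{Proof of Theorem~\ref{thm:complex} and Corollary~\ref{cor:rank}}
\label{sec:proof-complex}

The pairs $(Z,\bar Z)$ are Zariski dense in $V\times V$, since a polynomial vanishing at all $(A,X,\bar A,\bar X)$ is zero. Any property of a general pair thus holds at $(Z,\bar Z)$ for almost every $(A,X)$.

Let $\Phi(Z)=Z\circ\bar Z$. It maps $V$, of real dimension $2d$, to the positive part $\bb T_+\simeq\bb R^p_{>0}$ of $\bb T$. Solutions modulo row and column phases correspond bijectively to the points of a fibre of $\Phi$, because positive scalings match the moduli. The complexified differential of $\Phi$ at $Z$ is that of $\mu$ at $(Z,\bar Z)$. By Prop.~\ref{prop:dimension}, it has rank $\min(p,2d)$ almost everywhere.

This proves (i). It also shows that the image of $\Phi$ has nonempty interior exactly when $e_{\bb C}\leq0$. Solving this quadratic inequality for $n$ gives Cor.~\ref{cor:rank}.

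\medskip
For (ii), let $p=2d$. General fibres of $\mu$ are finite by Prop.~\ref{prop:dimension}. The map $\Phi$ is proper. Let $B$ be the image of the singular points of $V$ and of the points fixed by conjugation. It is closed and semialgebraic, of dimension at most $\max(2d-2,d)$. This equals $p-2$, since $e_{\bb C}=0$ forces $m,N\geq2n$ and hence $d\geq2$. So $\bb T_+\setminus B$ is connected.

Over this set, $\Phi$ induces a proper map from the manifold $(V\setminus\Phi^{-1}(B))/\text{conjugation}$, of the same dimension. The parity of the number of preimages is then the same for all regular values. It is even, because the image of $\Phi$ misses an open set: a matrix with a strictly diagonally dominant block of size $n+1$ has rank above $n$, whatever its phases. Almost every $Z$ maps to a regular value outside $B$, which proves (ii).

\medskip
For (iii), it suffices to show that a general fibre of $\mu$ is $\{(Z,W),(W,Z)\}$. By transposition we assume $m\geq N$, and $e_{\bb C}>0$ forces $N\geq2n$. As $\dim\cl Y=2d$, a general fibre avoids any given proper closed subset of $V\times V$. In particular, it only involves matrices of rank $n$.

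Let $N>2n$. Since $\cl Y\neq\bb T$, the proof of Prop.~\ref{prop:dimension} gives a general $Y$ and a generic $\Omega$ for which all the matrices occurring in $\mu^{-1}(Y)$ are critical. Prop.~\ref{prop:relation} concludes.

Let $N=2n$. Deleting the last row lowers $e_{\bb C}$ by one only. We can thus use that row to eliminate finitely many candidates, as is done in matrix completion~\cite{PBN}. By Prop.~\ref{prop:dimension}, the first $m-1$ rows of a general $Y=Z\circ W$ have finitely many factorisations up to scaling, each with uniform row spaces $L',M'$ of dimension $n$. The last row is a general point of $L\star M$, where $L,M$ are the row spaces of $Z,W$. So a factorisation extends to it only if $L\star M\subset L'\star M'$. By Lemma~\ref{lem:torelli}(a), $(L',M')=(L,M)$ up to scaling and exchange. Lemma~\ref{lem:birational}(a) then identifies the factors of each row. \qed

\subsection{Proof of Theorem~\ref{thm:real}}

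For real signals the two factors of $Y$ share their row space, so the parameter space is no longer a product and Prop.~\ref{prop:dimension} does not apply. We replace it by an explicit construction. Let $\cl P_a$ denote the polynomials of degree less than $a$.

\begin{lemma}
\label{lem:span}
Let $n\geq3$, $c\geq2$, $h=n+c-1$ and $mc\geq nh$. There exist $v_1,\dots,v_m\in\cl P_n$ such that $\sum_iv_i\otimes v_i\cl P_c=\cl P_n\otimes\cl P_h$.
\end{lemma}
\begin{proof}
We may take $m=\lceil nh/c\rceil$. We use twice the fact that any $r$ consecutive integers contain at least $\lfloor rb/a\rfloor$ terms of the sequence $(\lfloor ia/b\rfloor)_{i\in\bb Z}$.

\medskip
Suppose first that $c\geq n$, so that $m\leq h$. Let $\theta=e^{2\pi{\rm i}/h}$, and identify $\cl P_h$ with $\bb C^h$ by evaluation at the powers of $\theta$. Let $J_i\subset\bb Z_h$ be the cyclic interval of length $c$ starting at $b_i=\lfloor ih/m\rfloor$. These starting points are distinct, and each $j$ lies in at least $n$ intervals. Let $v_0$ have the $n-1$ roots $\theta^c,\dots,\theta^{h-1}$, and set $v_i(s)=v_0(\theta^{-b_i}s)$. Then $v_i\cl P_c=\bb C^{J_i}$, so it suffices that any $n$ of the $v_i$ be independent. By the Vandermonde determinant, a nonzero element of $\cl P_h$ with fewer than $n$ terms cannot vanish at $n-1$ consecutive powers of $\theta$. So all coefficients of $v_0$ are nonzero, and a second Vandermonde determinant gives the independence.

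\medskip
Suppose now that $c<n$. Fix distinct nodes $(s_j)_{j\in\bb Z_n}$, and take their Lagrange basis as the first $n$ polynomials. Evaluation at the pairs $(s_l,s_j)$ with $l\neq j$ identifies the quotient by their contribution with $\bb C^{n(n-1)}$.

Each of the other $m-n=\lceil n(n-1)/c\rceil$ polynomials is given general values on a \emph{block} $J$ of $c$ nodes, and the value zero on the other nodes. It contributes $v\otimes\bb C^J$. It therefore suffices that, for each $j$, we can assign distinct blocks $J\supset\{j,l\}$ to the indices $l\neq j$. Indeed, the determinant associated with $j$ then has a nonzero term, and it is nonzero for general values. For $c=2$, we take all pairs as blocks.

For $c\geq3$, write $n-1=gc+r$ with $2\leq r\leq c+1$. List the nonzero differences $l-j\in\bb Z_n$ as $1,-1,2,-2,\dots$, set the first $r$ aside, and cut the others into $g$ consecutive groups of size $c$. Each group $\Delta$ contains two distinct opposite elements $\pm\delta_0$. We use the $n$ blocks
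\[
\{a\}\cup\{a-\delta:\delta\in\Delta\setminus\{\delta_0\}\},\qquad a\in\bb Z_n .
\]
Each is assigned to the pairs $(j,l)=(a-\delta,a)$ for $\delta\in\Delta\setminus\{\delta_0\}$, and to $(a,a+\delta_0)$. This serves all the differences in $\Delta$, and uses a block only once for each of its elements $j$.

For the first $r$ differences, we use $b=\lceil nr/c\rceil$ cyclic intervals of length $c$, starting at the points $\lfloor in/b\rfloor$. Each $j$ lies in at least $r$ of them. Let $r_+=\lceil r/2\rceil$ and $r_-=\lfloor r/2\rfloor$. We assign the rightmost ones to $j+r_+,\dots,j+1$, and the leftmost ones to $j-r_-,\dots,j-1$. This is possible if, for $1\leq y\leq r_\pm$, at least $r_\pm+1-y$ intervals contain both $j$ and $j\pm y$. There are at least $\lfloor(c-y)r/c\rfloor$ such intervals, so it is enough that $r_\mp-1\geq y(r/c-1)$. This is clear if $r\leq c$. If $r=c+1$, it follows from $r_\mp\geq2$ and $y\leq c$. In total we have used $gn+b=\lceil n(n-1)/c\rceil$ blocks.
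\end{proof}

We now prove the theorem. Let $\cl X$ be the irreducible variety of tuples $(L,Q_1,\dots,Q_m)$, where $L\subset\bb C^N$ has dimension $n$ and $Q_i=z_i\cdot w_i\in\Sym^2L$ is a product of two vectors. It has dimension $n(N-n)+m(2n-1)=mN-e_{\bb R}$. Let $\Psi$ map it to the matrix with rows $z_i\circ w_i$.

An instance of~\eqref{eq:real} with $\rank X=n$ defines a point of $\cl X$: $L$ is the row space of $X$, and $z_i,w_i$ are the values of the two linear factors of $q_i$. This point determines the instance up to $GL_n(\bb R)$. For either model, these points are Zariski dense and generically form a real manifold of dimension $mN-e_{\bb R}$. If $e_{\bb R}<0$, almost every one of them lies on a fibre of positive dimension, which is the first claim.

\medskip
Let $e_{\bb R}\geq0$ and $c=N-2n+1\geq1$. We show that $\Psi$ is generically finite.

Assume $c\geq2$. At a point where each $T_i=z_i\circ L+w_i\circ L$ has dimension $2n-1$, the differential of $\Psi$ is injective on the variations that fix $L$. A variation $\eta:L\to\bb C^N/L$ of the subspace extends to a vector of its kernel if and only if $w_i\circ\eta(z_i)+z_i\circ\eta(w_i)\in T_i$ for all $i$. So the differential is injective if the tensors
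\begin{equation}
\label{eq:tensors}
z_i\otimes(w_i\circ\lambda)+w_i\otimes(z_i\circ\lambda),\qquad\lambda\in T_i^\perp,\quad1\leq i\leq m,
\end{equation}
span $L\otimes L^\perp$. Evaluate polynomials at $N$ distinct points $t_j$, and take $L=\cl P_n$. With $\rho_j=\prod_{l\neq j}(t_j-t_l)^{-1}$, we have $\cl P_a^\perp=\rho\circ\cl P_{N-a}$. For general $z_i,w_i\in\cl P_n$, B\'ezout's identity gives $T_i=\cl P_{2n-1}$. The tensors~\eqref{eq:tensors} thus become $z_i\otimes w_if+w_i\otimes z_if$ in $\cl P_n\otimes\cl P_{N-n}$, with $f\in\cl P_c$. That the latter span is an open condition on the polynomials $z_i,w_i$. It holds at $z_i=w_i=v_i$ by Lemma~\ref{lem:span}, hence in general.

Assume $c=1$, so that $N=2n$ and $m\geq n^2$. Fix a general $L$, and consider the uniform $L'$ such that $L'\star L'$ contains $i$ general points of $L\star L$. For $i=0$ this set has dimension $n^2$. By Lemma~\ref{lem:torelli}(b), each new point lowers its dimension until it is finite. Since the maps $\pi_{L',L'}$ are finite, some fibre of $\Psi$ has an isolated point.

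In both cases, a general fibre of $\Psi$ is finite and only involves uniform subspaces. A solution with $\rank X'<n$ would give infinitely many points of that fibre, one for each $L'$ containing its row space. So there is no such solution, and the solutions are finitely many.

\medskip
Finally, let $(m-n-1)c\geq n(n-1)$. The first $m-1$ rows leave finitely many candidates $L'$, all uniform. The last row is a general point of $L\star L$, so it eliminates each $L'$ with $L\star L\not\subset L'\star L'$. By Lemma~\ref{lem:torelli}(b), the remaining ones equal $L$ after changing the signs of some signals. Lemma~\ref{lem:birational}(b) then gives $Q_i'=Q_i$ for all $i$. \qed

\end{document}
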